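# A short proof for the 1D generalized total variation problem with arbitrary convex terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing, over $[-U,U]^n$, a sum of real-valued convex functions of the variables and of their adjacent differences, in the unit cost oracle model. Lu and Hochbaum's general theorem states that an $\epsilon$-accurate solution can be found in $O(n^2\log^2\frac U\epsilon)$ time. We give a self-contained proof that uses one convexity inequality and the merging of sorted lists. It yields the stronger bound $O(n^2\log\frac U\epsilon)$, with error at most $\epsilon$ in every coordinate.

Lu and Hochbaum also state an $O(n\log^2\frac U\epsilon)$ bound for differentiable fidelity and strictly convex regularization functions. We give a short proof of what their argument establishes: accuracy of the first coordinate, assuming exact subgradient inversion and inactive variable bounds. If accuracy is required in every coordinate, no deterministic algorithm attains this bound for all $n,U,\epsilon$. Using a published resource allocation algorithm, we prove $O(n\log^2 n\log\frac{nU}{\epsilon})$ in its place.

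**Mathematics Subject Classification** 90C25 · 90C39 · 68Q25

## 1 Introduction

The subject of this paper is the denoising problem

$$\text{(1D-Denoise)}\qquad \min_{x\in[-U,U]^n}\; F(x)=\sum_{i=1}^n f_i(x_i)+\sum_{i=1}^{n-1}h_i(x_i-x_{i+1}). \tag{1}$$

The *fidelity* functions $f_i$ and the *regularization* functions $h_i$ are convex functions from $\mathbb R$ to $\mathbb R$. A vector is *$\epsilon$-accurate* if it is within $\epsilon$ of some optimal solution in the maximum norm. Throughout, $n\ge2$ and $U/\epsilon\ge2$.

Lu and Hochbaum [9] distinguish two classes of instances. The *convex-convex* class (cc-class) makes no further assumption. Their general result, [9, Theorem 9], is that this class is solvable in $O(n^2\log^2\frac U\epsilon)$ time. Their proof propagates intervals through the Karush–Kuhn–Tucker (KKT) conditions, shows that the endpoints are monotone, and eliminates the variables one at a time by two nested binary searches.

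We prove this theorem, with one logarithm removed, as Theorem 4. The algorithm minimizes $F$ on a grid with $O(n)$ values per variable, shrinks the box around the result, and repeats. The proof uses no subgradients, optimality conditions or cited results. Each grid problem is solved exactly, so there are no rounding errors to track.

In the *differentiable-strictly-convex* class (dsc-class), the $f_i$ are differentiable and the $h_i$ are strictly convex. For this class, [9, Theorem 5] states the bound $O(n\log^2\frac U\epsilon)$. That statement needs a qualification, because its proof controls only the error in $x_1$.

- Theorem 5 recovers the guarantee for $x_1$. As in [9], it treats subgradient inverses as exact and the bounds $\pm U$ as inactive.
- Proposition 6 shows that the statement is false for deterministic algorithms when every coordinate must be accurate and $U=2$, $\epsilon=1/3$.
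- Theorem 8 gives accuracy in every coordinate in $O(n\log^2n\log\frac{nU}\epsilon)$ time, for the whole cc-class. This meets the stated bound whenever $\log\frac U\epsilon\ge\log^2 n$.

Section 1.1 discusses earlier work. Sections 2–4 contain the complete proof of the general theorem. Section 5, which that proof does not use, treats the dsc-class. Section 6 concludes.

### 1.1 Literature review

The ingredients of our main proof are classical. Refining a grid inside a shrinking box is the proximity-scaling method of Hochbaum and Shanthikumar [4]. Ahuja, Hochbaum and Orlin [1] applied it to objectives of type (1) on arbitrary graphs, solving each grid problem by a minimum cut on $O(n^2)$ nodes. Lemma 2 is a special case of known proximity results, and its exchange proof follows the pattern used for $L^\natural$-convex functions by Iwata and Shigeno [5]; see also [10, Theorem 7.18].

Kolmogorov and Shioura [8] solve the integer problem with $O(K)$ minimum cuts when the variables have range $K$. Combining their theorem with proximity-scaling and a linear-time cut algorithm for paths also gives the bound of Theorem 4. We therefore claim no priority for that bound. Our contribution is the short, complete derivation, which needs neither cuts nor an analysis of steepest descent.

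Dynamic programming was applied to total variation by Johnson [6] and by Kolmogorov, Pock and Rolinek [7]. Computing a convex infimal convolution by merging slopes is standard. Tseng and Luo [12] and Girard [2] study recursions like that of Lemma 3 for explicitly given piecewise linear functions.

In Section 5, the shooting method is Lu and Hochbaum's, and only its justification is shortened. The lower bound uses a resisting oracle in the style of Nemirovski and Yudin [11]. Lemma 7 is modeled on Hochbaum's threshold theorem [3], and its subproblems are solved by the algorithm of Vidal, Gribel and Jaillet [13].

## 2 Notation and preliminaries

As in [9], a function evaluation, an arithmetic operation or a comparison takes $O(1)$ time. A *$\delta$-box* is a product of $n$ closed intervals with endpoints in $\delta\mathbb Z$. Its *grid points* are its points in $\delta\mathbb Z^n$, and a *grid minimizer* minimizes $F$ among them. We write $\mathbf 1_S$ for the indicator vector of $S\subseteq\{1,\dots,n\}$, and $H(x)=\sum_i h_i(x_i-x_{i+1})$.

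A convex function $\varphi$ has nondecreasing increments, so

$$\varphi(a+\delta)+\varphi(b-\delta)\le\varphi(a)+\varphi(b)\qquad\text{whenever } b-a\ge\delta>0. \tag{2}$$

**Proposition 1** *Let $d=x-y$, and suppose that $d_i-d_j\ge\delta>0$ for all $i\in S$ and $j\notin S$. Then*

$$H(y+\delta\mathbf 1_S)+H(x-\delta\mathbf 1_S)\le H(y)+H(x). \tag{3}$$

*Proof* The term $h_i$ changes only if exactly one of $i,i+1$ lies in $S$. In that case its two arguments $x_i-x_{i+1}$ and $y_i-y_{i+1}$ are at least $\delta$ apart, and each moves by $\delta$ toward the other. Apply (2). □

## 3 The proximity lemma and overview of the approach

The approach rests on two facts. A grid minimizer lies within $n$ grid steps of a true minimizer, so $O(n)$ values per variable suffice at every scale. Moreover, a grid minimizer can be computed in constant time per value. We prove the first fact here and the second in Section 4.

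**Lemma 2** (Proximity Lemma) *If $y$ is a grid minimizer in a $\delta$-box $B$, then $F$ has a minimizer $x$ over $B$ with $\|x-y\|_\infty<n\delta$.*

*Proof* The minimizers of $F$ over $B$ form a nonempty compact set. Let $x$ be one nearest to $y$ in Euclidean distance, and put $d=x-y$. Suppose that $d_k\ge n\delta$ for some $k$. The case $d_k\le-n\delta$ follows by changing the signs of all variables.

The numbers $d_i$ cut $[0,d_k]$ into at most $n$ intervals, and one of these, $(a,b)$, has length at least $\delta$. Let $S=\{i:d_i\ge b\}$, which contains $k$. Then $d_i\ge\delta$ and $d_i-d_j\ge\delta$ for all $i\in S$ and $j\notin S$. Adding (2) for each $f_i$ with $i\in S$ to (3) gives

$$F(y+\delta\mathbf 1_S)+F(x-\delta\mathbf 1_S)\le F(y)+F(x).$$

Both new points lie coordinatewise between $x$ and $y$, hence in $B$. The first is a grid point, so its value is at least $F(y)$. Therefore $x-\delta\mathbf 1_S$ is a minimizer over $B$. It is nearer to $y$ than $x$ is, a contradiction. □

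## 4 Scaling approach for convex-convex class: grid-algorithm

**Lemma 3** (Merging Lemma) *In a $\delta$-box with at most $N$ grid values per coordinate, a grid minimizer can be found in $O(nN)$ time.*

*Proof* Call a function on a finite progression of step $\delta$ convex if its successive increments are nondecreasing. For two such functions $a,b$, whose domains start at $s_0,r_0$, let

$$(a\,\square\, b)(t)=\min\{a(s)+b(r):s+r=t\}.$$

At $t=s_0+r_0+k\delta$, each candidate equals $a(s_0)+b(r_0)$ plus $k$ increments, taken from the beginnings of the two increment lists. No choice is better than the $k$ smallest increments overall, and merging the two sorted lists selects these. Thus one merge computes $a\,\square\, b$, with a minimizing $s$ for every $t$, in linear time. The result is convex, since its increments are the merged list.

Let $G_i$ be the set of grid values of coordinate $i$. For $t\in G_i$, let $V_i(t)$ be the least sum of the terms of $F$ that involve only $x_1,\dots,x_i$, over grid points with $x_i=t$. Put $b_i(r)=h_i(-r)$ on the progression $G_{i+1}-G_i$, which has fewer than $2N$ points. Then

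$$V_1=f_1\ \text{ on }G_1,\qquad V_{i+1}=f_{i+1}+(V_i\,\square\, b_i)\ \text{ on }G_{i+1}.$$

By induction, each $V_i$ is convex and is obtained from its predecessor in $O(N)$ time. Minimize $V_n$ and follow the stored minimizers backward. □

The complete method appears in Box 1.

> **grid-algorithm**
>
> **Step 0:** Set $B:=[-U,U]^n$ and $\delta:=U/n$.
>
> **Step 1:** Find a grid minimizer $y$ in the $\delta$-box $B$ by Lemma 3.
>
> **Step 2:** If $n\delta\le\epsilon$, return $y$.
>
> **Step 3:** Set $B:=\{x\in B:\|x-y\|_\infty\le n\delta\}$, and then $\delta:=\delta/2$. Go to Step 1.

**AlgoBox 1:** The grid-algorithm for arbitrary convex $f_i$ and $h_i$.

Whenever Step 1 begins, $B$ is a $\delta$-box with sides of length at most $4n\delta$. The step therefore takes $O(n^2)$ time.

Initially $B$ contains an optimal solution of (1). As long as it does, every minimizer over $B$ is optimal, and Lemma 2 provides one within $n\delta$ of $y$. Hence Step 3 keeps an optimal solution in $B$, and the vector returned in Step 2 is $\epsilon$-accurate.

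Finally, $n\delta$ starts at $U$ and is halved in each round, so there are $1+\lceil\log_2\frac U\epsilon\rceil$ rounds. This proves the following theorem, which implies [9, Theorem 9].

**Theorem 4** *For arbitrary convex $f_i,h_i:\mathbb R\to\mathbb R$, the grid-algorithm finds an $\epsilon$-accurate solution of 1D-Denoise in $O(n^2\log\frac U\epsilon)$ time, using function values only.*

## 5 The differentiable-strictly-convex class

### 5.1 Locating the first coordinate

In this subsection we adopt the conventions of the proof of [9, Theorem 5]:

1. $F$ has a minimizer over $\mathbb R^n$ that lies in $[-U,U]^n$.
2. Evaluating $f_i'$ costs $O(1)$.
3. The subgradient inverse $z_i(g)=\operatorname{argmin}_{|z|\le2U}\{h_i(z)+gz\}$ is treated as exact and is charged $O(\log\frac U\epsilon)$ time.

By strict convexity, $z_i$ is single-valued and nonincreasing. For real $t$, define $x(t)$ and $g(t)$ by

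$$x_1=t,\qquad g_i=\sum_{j\le i}f_j'(x_j),\qquad x_{i+1}=x_i-z_i(g_i). \tag{4}$$

The constrained reformulation and five-case analysis of [9] are not needed to justify (4). By convention 1, restricting each $h_i$ to $[-2U,2U]$ does not change the minimum of $F$ over $\mathbb R^n$. By the subdifferential sum rule, $x$ minimizes the restricted problem exactly when there are numbers $g_0,\dots,g_n$ with

$$g_0=g_n=0,\qquad g_i-g_{i-1}=f_i'(x_i)\quad(i\le n),\qquad -g_i\in\partial h_i(x_i-x_{i+1})\quad(i<n),$$

where $h_i$ now denotes the restricted function. The last condition says that $x_i-x_{i+1}=z_i(g_i)$. So these minimizers are precisely the vectors $x(t)$ with $g_n(t)=0$, and some such $t$ lies in $[-U,U]$.

Induction in (4) shows that all $x_i(t)$ and $g_i(t)$ are nondecreasing in $t$. We may therefore bisect $[-U,U]$ on the sign of $g_n(t)$, stopping early if it is zero. This takes $O(\log\frac U\epsilon)$ passes through (4), each costing $O(n\log\frac U\epsilon)$.

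**Theorem 5** *For the dsc-class under conventions 1–3, one can compute in $O(n\log^2\frac U\epsilon)$ time a vector $x(t)$ with $|t-t^*|\le\epsilon$, where $x(t^*)$ minimizes $F$ over $\mathbb R^n$.*

The other coordinates of $x(t)$ need not be accurate. For $f_i(s)=h_i(s)=s^2/2$, the optimum is $0$. Yet for $t>0$, recursion (4) gives $x_{i+1}\ge2x_i$ as long as $g_i\le2U$. Numerical instability is noted in [9, Section 6]. We show next that changing the algorithm cannot restore the stated bound for all parameters.

### 5.2 A lower bound for accuracy in every coordinate

**Proposition 6** *Let $U=2$, $\epsilon=1/3$ and $n=2m+1$. Any deterministic algorithm that finds $\epsilon$-accurate solutions for the dsc-class makes more than $m\log_4(m/2)$ value or subgradient queries on some instance.*

*Proof* A *state* consists of a strictly convex function $\varphi$, a parabola $p(z)=\alpha(z-c)^2+\beta$ with $\alpha>0$, and an interval $I=(c-r,c+r)$, such that $\varphi\ge p$ everywhere and $\varphi=p$ on $I$. In particular, $c$ minimizes $\varphi$. For $|c'-c|\le r/2$, a *move to $c'$* replaces these by

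$$p'(z)=\tfrac\alpha6(z-c')^2+\beta+\tfrac9{16}\alpha r^2,\qquad \varphi'=\max(\varphi,p'),\qquad I'=(c'-\tfrac r4,c'+\tfrac r4),$$

where primes mark the new state. On $I'\subset I$ we have $|z-c|<\frac34r$, so $\varphi=p<p'$ there and the result is again a state. Outside $I$ we have $|z-c'|\le\frac32|z-c|$, whence

$$p'(z)-\beta\le\left(\tfrac38+\tfrac9{16}\right)\alpha(z-c)^2<p(z)-\beta.$$

A move therefore changes no value or subgradient at any point outside $I$.

Let $f_1(x)=x^2$ and $f_i=0$ for $i>1$. For $k=1,\dots,m$, let $h_{2k-1}(z)=\varphi_k(z)$ and $h_{2k}(z)=\varphi_k(-z)$, starting from the state with $\varphi_k(z)=p(z)=z^2$ and $I=(-1,1)$. When a query concerns $\varphi_k$ at a point $z$, first move to one of $c\pm r/2$ so that $z\notin I'$, and then answer. All answers remain valid under later moves.

Suppose that the algorithm stops after $Q$ queries, of which $q_k$ concern $\varphi_k$. The final states have centers $|c_k|<1$ and radii $r_k=4^{-q_k}$. All terms of $F$ can be minimized simultaneously, so the unique optimum has $x_{2k}=-c_k$ and all odd coordinates zero. In particular, $x_n=0$.

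If $R=\sum_k r_k\ge2$, form a second instance by moving $\varphi_k$ to $c_k+r_k/R$ in $h_{2k}$ only, for each $k$. It agrees with every answer given. Its unique optimum has $x_1=0$, $x_{2k}=x_{2k-1}-c_k$ and $x_{2k+1}=x_{2k-1}+r_k/R$. This point lies in $(-2,2)^n$ and has $x_n=1$.

No output is $\frac13$-accurate for both instances, so $R<2$. Jensen's inequality gives $R\ge m4^{-Q/m}$, and the claim follows. □

For these parameters, $O(n\log^2\frac U\epsilon)$ would be $O(n)$, whereas $\Omega(n\log n)$ queries are necessary.

### 5.3 A near-linear bound for accuracy in every coordinate

We return to arbitrary convex functions and speed up Step 1 of the grid-algorithm. Rescale so that $\delta=1$.

**Lemma 7** (Halving Lemma) *Let $[l,u]$ be a $1$-box with $u_i-l_i<2w$ for all $i$, where $w$ is a positive integer. Put $m_i=\min(u_i,l_i+w)$ and $c_i=f_i(m_i)-f_i(m_i-1)$. Let $y$ minimize $L(y)=\sum_i c_iy_i+H(y)$ over the integer points of $[l,m]$. Then $F$ has a grid minimizer $x$ in $[l,u]$ with $0\le x_i-y_i<w$ for all $i$.*

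*Proof* Let $x$ be a grid minimizer nearest to $y$ in Euclidean distance, and put $d=x-y$.

Suppose that $\max_i d_i\ge w$, and let $S$ be the set of indices attaining the maximum. For $i\in S$ we have $y_i<l_i+w=m_i\le x_i$. Thus $y+\mathbf 1_S\in[l,m]$, $x-\mathbf 1_S\in[l,u]$, and $f_i(x_i)-f_i(x_i-1)\ge c_i$ on $S$. By (3),

$$F(x-\mathbf 1_S)-F(x)\le L(y)-L(y+\mathbf 1_S)\le0.$$

Suppose instead that $\min_i d_i<0$, and let $S$ be the set of indices attaining the minimum. For $i\in S$ we have $l_i\le x_i<y_i\le m_i$, so $f_i(x_i+1)-f_i(x_i)\le c_i$. By (3) with $x$ and $y$ interchanged,

$$F(x+\mathbf 1_S)-F(x)\le L(y)-L(y-\mathbf 1_S)\le0.$$

Either case produces a grid minimizer nearer to $y$, a contradiction. □

To minimize $L$ we use the following result of [13]. Consider a sum of $k$ univariate convex Lipschitz functions, given by value oracles. It can be minimized over nonnegative integer vectors with prescribed total $T$, subject to integer lower and upper bounds on each variable and each prefix sum, in $O(k\log k\log T)$ time.

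Put $p_i=y_i-l_i$ and $p_0=p_{n+1}=0$, and take as variables

$$v_i=w+p_i-p_{i-1}\in[0,2w],\qquad i=1,\dots,n+1.$$

Their total is $(n+1)w$. Their prefix sums are $iw+p_i$, so $l\le y\le m$ becomes a set of prefix bounds. The function $L$ is separable and convex in $v$, and real-valued convex functions on $\mathbb R$ are Lipschitz on bounded intervals. Hence $y$ is found in $O(n\log n\log(nw))$ time.

Lemma 7 reduces $N$ values per coordinate to $\lceil N/2\rceil$. Repeating it finds a grid minimizer in time

$$O(n\log n\,\log N\,\log(nN)). \tag{5}$$

Use this procedure in Step 1 of Box 1, and divide $\delta$ by $n$ rather than by $2$ in Step 3. The correctness argument is unchanged. Now $N\le2n^2+1$, so a round costs $O(n\log^3n)$, and there are $1+\lceil\log_n\frac U\epsilon\rceil$ rounds. We obtain:

**Theorem 8** *For arbitrary convex $f_i,h_i:\mathbb R\to\mathbb R$, an $\epsilon$-accurate solution of 1D-Denoise can be found in $O(n\log^2n\log\frac{nU}\epsilon)$ time. This is $O(n\log^2\frac U\epsilon)$ whenever $\log\frac U\epsilon\ge\log^2n$.*

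## 6 Conclusion and future directions

Lu and Hochbaum's theorem for arbitrary convex functions follows, with a better running time, from one exchange argument and the merging of sorted lists. Their bound for the dsc-class holds for the first coordinate under their conventions. With accuracy required in every coordinate, it fails for deterministic algorithms at $U/\epsilon=6$ and holds once $\log\frac U\epsilon\ge\log^2n$.

We have not determined whether $O(n\log^2\frac U\epsilon)$ time suffices when $U/\epsilon$ is polynomial in $n$. The same question remains for exact minimization on the grid of spacing $\epsilon$, where (5) gives $O(n\log n\log\frac U\epsilon\log\frac{nU}\epsilon)$.
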